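# Data capacity and stabilization under finite channel preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the data capacity of a time-varying channel with blackouts is lost when the encoder knows the channel only $L$ time units ahead. We use the packet model of Tallapragada, Franceschetti and Cortés, assume that no packet takes longer than $\Delta$, and consider deterministic policies with exact preview. Apart from an additive rounding term that is independent of the channel, the least worst-case fraction lost is $(1+o(1))\Delta^2/(4L^2)$ as $L/\Delta\to\infty$. A rounding term of order one word per preview window is necessary, and it suffices for any fixed constant above $1/4$. A simple rule, based on an exact quadratic-time algorithm for the data capacity, achieves the inverse-square order. At high data rates, the same law gives the capacity margin needed to stabilize a disturbance-free linear plant at a given exponential rate, even if transmission times and packet sizes depend on the state.

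## 1 Introduction

A sensor that uses a time-varying link must decide when to transmit and how much. In the model of Tallapragada, Franceschetti and Cortés [1], a packet keeps the rate that the channel had when it was sent, and it occupies the channel until it is received. A long packet can therefore bridge a blackout, but it can also block a better opportunity. The work [1] defines the *data capacity* as the largest number of bits deliverable in a given interval. Its encoder plans from knowledge of the channel up to the next blackout, which may be arbitrarily far away.

We ask how much of the data capacity survives if the encoder sees only a fixed time $L$ ahead. If packets last at most $\Delta$, one expects to waste about one packet per window, which is a fraction of order $\Delta/L$. We show that, up to rounding, the true fraction is of order $(\Delta/L)^2$, and we find the constant.

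*Literature review:* Data-rate theorems [3, 4] identify the bit rate needed for stabilization. They have been extended to randomly varying rates [5], and sufficient rates are known under denial of service [6]. In these models, a transmission does not reduce later opportunities. Event-triggered control under bounded bit rates is treated in [2], and [7] shows that transmission times themselves carry information. The work [1] formulates the data capacity as an integer program, bounds it from below, and leaves the role of the encoder's information for future study. We know of no earlier bound on the loss due to finite preview in this model.

The closest results belong to online optimization. For indivisible weighted intervals of unit length, [8] gives competitive bounds with lookahead at most two. For unit jobs with restarts, [9] proves a loss of order at least $1/L$. Advance notice in throughput maximization is studied in [10]. With switching costs, fixed-horizon methods have competitive ratio $1+O(1/L)$ under growth conditions [11, 12], and strong convexity gives exponential decay [13]. Our problem is nonconvex, and its rates are arbitrary.

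We borrow partial execution of a plan [11, 14], averaging over synchronization times [12], and the work function [15]. Touching a function by parabolas is a standard device for elliptic equations [16]. The digit and volume arguments of Section 5 follow [3, 4].

*Statement of contributions:* All results concern deterministic policies and packets of duration at most $\Delta$. Our first contribution is a scheduler that loses a fraction $(1+o(1))\Delta^2/(4L^2)$ of the data capacity, plus a rounding term. Our second is a matching lower bound, which also shows that the rounding term cannot be removed. Our third is a simple rule with asymptotic constant $2$ in place of $1/4$, together with an algorithm that solves the capacity problem of [1] exactly. Finally, we transfer the bounds to the exponential stabilization of disturbance-free plants. There the converse covers event-triggered encoders that signal through timing.

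*Notation:* We write $[r]_+=\max\{r,0\}$. A *word* is a block of $n$ bits, where $n$ is the dimension of the plant.

## 2 Problem statement

We describe the plant, the channel and the admissible policies, and then state our objectives.

### 2.1 System description

The plant is
$$\dot x=Ax+Bu,\qquad x(0)\in[-1,1]^n .$$
We fix $\beta>0$, a positive definite quadratic form $V$, and a gain $K$ such that $A+BK+\frac\beta2I$ is Hurwitz. With $\lambda_1,\dots,\lambda_n$ the eigenvalues of $A$, let
$$H=\frac1{\ln 2}\sum_{i=1}^n\Big[\operatorname{Re}\lambda_i+\frac\beta2\Big]_+ .$$

### 2.2 Communication channel

A channel consists of a rate $R(t)\in(0,\infty)$ and an integer packet limit $\bar p(t)\ge0$. They take constant values $R_j$ and $\bar\pi_j$ on slots $[\theta_j,\theta_{j+1})$, where $0=\theta_0<\theta_1<\cdots$ and $\theta_j\to\infty$. A packet sent at time $t$ has $p\in\{1,\dots,\bar p(t)\}$ words and is received within time $p/R(t)$. No other packet may be sent before it is received. Slots with $\bar\pi_j=0$ are *blackouts*. This is the model of [1], except that our slots are closed on the left and our packets are nonempty. Throughout, we assume
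$$\bar p(t)/R(t)\le\Delta\quad\text{for all }t. \tag{1}$$

The data capacity $\mathcal D(s,t)$ is the largest number of bits that can be sent and received in $[s,t]$ when all delays are maximal. We write $C(s,t)=\mathcal D(s,t)/n$ for the same quantity in words. Concatenation gives
$$C(s,t)+C(t,T)\le C(s,T). \tag{2}$$

### 2.3 Encoding and decoding

A *scheduler with preview $L$* is a deterministic rule that chooses whether to send at time $t$, and how many words, from the channel on $[0,t+L]$. It knows $\Delta$. We let $\mathcal B(t)$ be the number of bits that it delivers by time $t$ under maximal delays.

An *encoder–decoder pair with preview $L$* is more general. Both sides are deterministic and know the channel on $[0,t+L]$ at time $t$. The encoder chooses times, sizes and contents using the state history and past reception times. The decoder chooses $u(t)$ using the received packets and their reception times.

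### 2.4 Objectives

A scheduler *has loss $(\epsilon,\gamma)$*, with $\epsilon\in[0,1]$ and $\gamma\ge0$, if on every channel satisfying (1),
$$\mathcal B(t)\ge(1-\epsilon)\,\mathcal D(0,t-2L)-\gamma t\qquad\text{for all }t\ge2L. \tag{3}$$
The term $\gamma$ does not scale with the channel rate. It accounts for the indivisibility of words. Our first objective is to determine
$$\epsilon^*=\inf\{\epsilon:\text{some scheduler with preview $L$ has loss $(\epsilon,\gamma)$ with }\gamma<\infty\}.$$

A pair *stabilizes* the plant over a channel if $e^{\beta t}V(x(t))$ is bounded, uniformly in time, initial state and admissible delays. In contrast with [1], we prescribe only the exponent, and the bound may depend on the channel. A channel *sustains* the rate $\bar R>0$ if $\inf_t(\mathcal D(0,t)-\bar Rt)>-\infty$. Our second objective is to determine how close $H$ may be to $\bar R$ if one pair must stabilize the plant over all such channels.

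## 3 Schedules and contact points

This section bounds the cost of abandoning one transmission plan for another.

### 3.1 Switching between schedules

Fix a starting time $s$. A *schedule* $a$ is a feasible sequence of packets sent at times at least $s$, each taking its maximal delay. Its curve $a(t)$ is continuous and starts at $a(s)=0$. It has slope $R(t_k)$ during a packet sent at $t_k$, and slope zero when the channel is idle. A *node* is a time that is not interior to a packet. Every closed interval of length $\Delta$ contains a node.

At a node $y$ of a schedule $b$, we can *switch* from $a$ to $b$. We follow $a$ until $y$, shorten its packet in progress to the whole words completed by $y$, and follow $b$ afterwards. From time $y$ on, the new curve is $b$ minus the *cost*
$$b(y)-\lfloor a(y)\rfloor .$$
Packets of $a$ sent by time $y-\Delta$ are unaffected.

Define the *envelope* $F(t)=\sup_a a(t)$. It is nonnegative, nondecreasing and locally Lipschitz, and $F(t)$ depends only on the channel on $[s,t]$. Since $\lfloor a(t)\rfloor\le C(s,t)$, we have
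$$C(s,t)\le F(t)\le C(s,t)+1. \tag{4}$$

A schedule $a$ is *tight up to $T$* if $a(y)=C(s,y)$ at each of its nodes $y\le T$. This property involves only the packets sent before $T$ and the channel on $[s,T]$. A schedule that attains $C(s,T)$ is tight up to $T$, since otherwise an initial part of it could be improved.

### 3.2 Contact points

Let $m\ge2\Delta$ and $\sigma\ge0$. A time $z\ge s+m$ is a *$\sigma$-contact at scale $m$* if some polynomial $\psi$ satisfies
$$\psi''=-8\sigma/\Delta^2,\qquad \psi(z)=F(z),\qquad \psi\le F\ \text{ on }[z-m,z+m].$$
With this normalization, a chord of $\psi$ over an interval of length at most $\Delta$ lies at most $\sigma$ below $\psi$.

We find contacts through the following consequence of Taylor's formula.

**(T)** If $\varphi$ is $C^1$ and piecewise quadratic with $\varphi''\ge-8\sigma/\Delta^2$ on $[z-m,z+m]$, and $z$ minimizes $F-\varphi$ on this interval, then $z$ is a $\sigma$-contact at scale $m$.

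**Lemma 3.1** *(Switching near a contact).* Let $z$ be a $\sigma$-contact at scale $m$, and let $J=[z-m+\Delta,z+m-\Delta]$. Let $\mathcal G$ be the set of schedules that are tight up to $z+m$.

(i) If $s'\le z-\Delta$ is a node of some $a\in\mathcal G$, then for all $T\ge z+m$,
$$C(s,T)\le C(s,s')+C(s',T)+2\sigma+2 .$$

(ii) Suppose $m\ge(2+\sqrt N/2)\Delta$ with $N\ge1$. There is a bounded function $\mu:\mathcal G\to\mathbb R$, depending on a schedule only through its curve on $J$, with the following property. For all $a,b\in\mathcal G$, there is a node of $b$ in $J$ at which switching from $a$ costs at most
$$(1+1/N)\sigma+2+\mu(b)-\mu(a).$$

*Proof.* Let $\psi$ be the polynomial of the contact. We begin with two observations. First, every $a\in\mathcal G$ satisfies
$$a\ge\psi-\sigma-1\quad\text{on }J. \tag{5}$$
Indeed, (4) gives $a\ge\psi-1$ at the nodes in $[z-m,z+m]$. Any other point of $J$ lies in a packet whose ends are such nodes, and $a$ is affine on that packet.

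Second, for every schedule $b$ and time $t$, there is a node $y$ of $b$ with
$$|y-t|\le\Delta,\qquad b(y)-\psi(y)\le b(t)-\psi(t)+\sigma. \tag{6}$$
If $t$ is a node, take $y=t$. Otherwise, subtract from $b$ the chord of $\psi$ over the packet containing $t$. The difference is affine, and at $t$ it is at most $b(t)-\psi(t)+\sigma$. The same bound therefore holds at one end of the packet.

For (i), let $b$ attain $C(s,T)$. Since $b(z)\le F(z)=\psi(z)$, (6) gives a node $y\in[z-\Delta,z+\Delta]\subseteq J$ with $b(y)\le\psi(y)+\sigma$. By (5), switching from $a$ to $b$ at $y$ costs at most $2\sigma+2$. The resulting schedule has nodes at $s'$ and $T$. It delivers $C(s,s')$ words by $s'$ and at least $C(s,T)-2\sigma-2$ words by $T$. This proves (i).

For (ii), set
$$\tilde\psi(t)=\psi(t)-\frac{4(\sigma/N+1)}{\Delta^2}(t-z)^2,\qquad \mu(b)=\min_J\,(b-\tilde\psi).$$
By (5) and $b(z)\le\psi(z)$, we have $-\sigma-1\le\mu(b)\le0$. For the same reasons, a point $t$ that attains the minimum satisfies
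$$4(\sigma/N+1)(t-z)^2\le(\sigma+1)\Delta^2 .$$
Hence $|t-z|\le\sqrt N\Delta/2\le m-2\Delta$. Apply (6) at $t$, with $\tilde\psi$ in place of $\psi$ and $(1+1/N)\sigma+1$ in place of $\sigma$. We obtain a node $y\in J$ of $b$ with
$$b(y)-\tilde\psi(y)\le\mu(b)+(1+1/N)\sigma+1 .$$
Since $\lfloor a(y)\rfloor-\tilde\psi(y)\ge\mu(a)-1$, the claim follows. ∎

We call $\mu$ the *margin* at the contact. An arbitrary tight schedule can be abandoned for about $2\sigma$ words, and one of nearly maximal margin for about $\sigma$ words. Thus switching stays expensive only while the slope of $F$ keeps falling. A slope that falls throughout a long window must have started high, and so much data is delivered in that window. This is the source of the inverse-square law.

## 4 Characterization of the loss in data capacity

We give two schedulers and then a lower bound. Both schedulers restart at times $0=s_0<s_1<\cdots$, which tend to infinity and are at most $2L$ apart. By monotonicity, (3) holds once we show
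$$\mathcal B(s_r)\ge(1-\epsilon)\mathcal D(0,s_r)-\gamma s_r\quad\text{for all }r. \tag{7}$$

### 4.1 Executing half of each plan

At time $s_k$, the *half-window rule* computes a schedule that attains $C(s_k,s_k+L)$. It follows this schedule until its first node $s_{k+1}\ge s_k+L/2$.

**Theorem 4.1** *(Loss of the half-window rule).* If $L\ge12\Delta$, the half-window rule has loss $(\epsilon,\gamma)$ with
$$\epsilon=\frac{2\Delta^2}{(L-10\Delta)^2},\qquad\gamma=\frac{6n}{L}.$$

*Proof.* Let $a$ be the plan computed at $s_k$, and let $F$ be the envelope from $s_k$. Put $y_0=s_{k+1}+2\Delta$ and $y_1=s_k+L-2\Delta$, so that $y_1-y_0\ge L/2-5\Delta$. Define
$$G=F(y_1)-F(s_{k+1}),\qquad \varphi(t)=-G\,\frac{[y_1-t]_+^2}{(y_1-y_0)^2}.$$
On $[s_{k+1},y_0]$ and on $[y_1,\infty)$, we have $F-\varphi\ge F(y_1)=(F-\varphi)(y_1)$. Thus $F-\varphi$ attains its minimum over $[s_{k+1},\infty)$ at some $z\in[y_0,y_1]$. By (T), $z$ is a $\sigma$-contact at scale $2\Delta$, where
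$$2\sigma=\frac{G\Delta^2}{2(y_1-y_0)^2}\le\epsilon G .$$
Since $s_k+L\le s_{k+2}$, (4) gives
$$G\le a(s_k+L)+1-a(s_{k+1})\le C(s_{k+1},s_{k+2})+1 .$$
Lemma 3.1(i) now yields, for $T\ge s_{k+2}$,
$$C(s_k,T)\le C(s_k,s_{k+1})+C(s_{k+1},T)+\epsilon\,C(s_{k+1},s_{k+2})+3 .$$
The rule delivers $C(s_k,s_{k+1})$ words in $[s_k,s_{k+1}]$. Take $T=s_r$ and sum over $k\le r-2$. Using (2) and $r\le2s_r/L$, we obtain (7). ∎

### 4.2 Exact computation of the data capacity

The half-window rule needs an exactly optimal plan. The linear program in [1] assumes that no packet covers a whole later slot, and it may lose one word per slot. The next result removes both limitations.

**Proposition 4.2** *(Data capacity in quadratic time).* For an interval made of $S$ slots, the data capacity and an optimal allocation of words to slots can be computed with $O(S^2)$ arithmetic and rounding operations.

*Proof.* Number the slots so that the interval is $[\theta_0,\theta_S]$. Below, $i$ and $j$ range over the slots that are not blackouts. Consider pairs $(t,k)\in[\theta_j,\theta_{j+1})\times\mathbb Z$ such that packets sent before $\theta_j$ can deliver at least $k$ words by time $t$. Let $\xi_j$ be the largest value of $k-R_jt$ over these pairs. The recursion below shows inductively that it is attained. Put
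$$e_j(k)=\frac{k-\xi_j}{R_j},\qquad \kappa_j=\lceil\xi_j+R_j\theta_{j+1}\rceil-1+\bar\pi_j .$$

Suppose a schedule delivers $k$ words and sends its last packet, of size $p$, in slot $i$. Apply the definition of $\xi_i$ at its first transmission in that slot. It follows that the last packet starts no earlier than $e_i(k-p)$ and ends no earlier than $e_i(k)$. Since it starts before $\theta_{i+1}$, we get $k\le\kappa_i$.

Conversely, if $k\le\kappa_i$, then packets sent before $\theta_{i+1}$ can deliver at least $k$ words by time $\max\{e_i(k),\theta_{i+1}\}$. To see this, start from a pair $(t^*,k^*)$ that attains $\xi_i$. If $k>k^*$, send single words back to back, followed by one packet of size $\min\{\bar\pi_i,k-k^*\}$ that brings the total to $k$. This packet starts before $\theta_{i+1}$ and ends at $e_i(k)$.

Hence $\xi_j$ is the maximum of $-R_j\theta_j$ and the numbers
$$k-R_j\max\{\theta_j,e_i(k)\},\qquad i<j,\quad k\le\kappa_i,\quad e_i(k)<\theta_{j+1}.$$
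For fixed $i$, this expression is piecewise affine in $k$, with one breakpoint and slope one to its left. It suffices to test the largest admissible integer and the admissible integers adjacent to the breakpoint. Finally, $C(\theta_0,\theta_S)$ is the maximum of zero and the numbers $\min\{\kappa_i,\lfloor\xi_i+R_i\theta_S\rfloor\}$. Backtracking gives the allocation. ∎

### 4.3 An asymptotically optimal scheduler

To reach the best constant, the scheduler starts on a plan with a large average margin. It then chooses when to leave that plan as more of the channel is revealed.

**Theorem 4.3** *(Achievability of the constant 1/4).* Let $N\ge1$ be an integer with $L\ge(N+12)(2+\sqrt N/2)\Delta$. Some scheduler with preview $L$ has loss $(\epsilon,\gamma)$ with
$$\epsilon=\Big(1+\frac{12}N\Big)^2\frac{\Delta^2}{4L^2},\qquad\gamma=\frac{2n(N+12)}L .$$

*Proof.* Let $m=L/(N+12)$, so that $\epsilon=\Delta^2/(4N^2m^2)\le1$. All contacts are at scale $m$. We describe one epoch between restarts, shifting time so that it begins at $0$.

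For $j\ge4$, let $\sigma_j$ be the least nonnegative integer such that $[(j-1)m,(j+2)m]$ contains a $\sigma_j$-contact, and let $z_j$ be such a contact. This integer exists: for large $\sigma$, a minimizer of $F(t)+4\sigma(t-jm)^2/\Delta^2$ lies in that interval. Both $\sigma_j$ and $z_j$ can be determined from the channel up to time $(j+3)m$. Thus they are known at time $0$ for $j\le N+9$. For $1\le i\le N$, the number
$$\rho_i=\min\{\sigma_{N+10},\dots,\sigma_{N+9+i}\}$$
is known at time $im$. Define
$$w_i=\frac{2i}{N(N+1)},\qquad t_*=(N+8)m,\qquad\Theta=\epsilon\,C(0,t_*)+12 .$$

*The scheduler.* If $\sigma_j=0$ for some $4\le j\le N+9$, the epoch is *short*. The scheduler follows a schedule that attains $C(0,L)$ and restarts at one of its nodes $s'\in[z_j-m,z_j-m+\Delta]$.

Otherwise the epoch is *long*. Let $\mu_i$ be the margin at $z_{i+5}$, for $1\le i\le N$. The scheduler proceeds as follows.

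1. At time $0$, choose a schedule $a$ that is tight up to $L$ and for which $\sum_iw_i\mu_i(a)$ is within $1$ of its supremum over such schedules. Start following $a$.
2. At the times $im$, for $i=1,\dots,N$, search for a schedule $b$ that is tight up to $im+L$ and has a node $y\in[im+\Delta,t_*]$ at which switching from $a$ costs at most $\Theta-2\rho_i-2$.
3. At the first success, commit to this switch. Choose $j\in\{N+10,\dots,N+9+i\}$ with $\sigma_j=\rho_i$, and restart at a node $s'\in[z_j-m,z_j-m+\Delta]$ of $b$.

Each step uses only the available preview. The switch changes no packet already sent, because $y\ge im+\Delta$. Also, $y\le t_*\le s'\le im+L$. The next two claims show that the search succeeds.

*Claim (a): in a long epoch,*
$$\sum_{i=1}^Nw_i(\sigma_{i+5}+2\rho_i)\le\frac{\Delta^2F(t_*)}{4m^2N(N+1)}+3. \tag{8}$$

Put $k_j=\sigma_j-1$ for $4\le j\le N+9$. Put $k_{N+9+i}=\rho_i-1$ for those $i\le N$ with $\rho_i\ge1$. Since $\rho_i$ is nonincreasing, this defines integers $0\le k_j<\sigma_j$ on a range $4\le j\le j_1$. Let $\varphi$ be a $C^1$ function on $[4m,\infty)$ that is constant after $(j_1+1)m$ and satisfies
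$$\varphi''=-8k_j/\Delta^2\quad\text{on }(jm,(j+1)m),\qquad 4\le j\le j_1 .$$
Then $\varphi$ is nondecreasing. Since $F$ is nondecreasing, $F-\varphi$ attains its minimum at some $z\le(j_1+1)m$.

Suppose that $z\ge5m$. Among the indices $4\le j\le j_1$ for which $[jm,(j+1)m]$ meets $[z-m,z+m]$, take one with the largest $k_j$. Then $z\in[(j-1)m,(j+2)m]$, and $z$ is a $k_j$-contact by (T). This contradicts $k_j<\sigma_j$.

Hence $z<5m$. Using $F(z)\ge0$, we get
$$
\begin{aligned}
F(t_*)&\ge\varphi(t_*)-\varphi(5m)=\int_{5m}^\infty\big(\min\{t,t_*\}-5m\big)\,|\varphi''(t)|\,dt\\
&\ge\frac{8m^2}{\Delta^2}\Big(\sum_{i=1}^Ni(\sigma_{i+5}-1)+(N+1)\sum_{i=1}^N[\rho_i-1]_+\Big).
\end{aligned}
$$
As $[\rho_i-1]_+$ is nonincreasing, Chebyshev's sum inequality gives
$$(N+1)\sum_i[\rho_i-1]_+\ge2\sum_i i\,[\rho_i-1]_+\ge\sum_i i(2\rho_i-2).$$
Dividing by $\sum_i i=N(N+1)/2$ proves (8).

*Claim (b): the search succeeds for some $i\le N$.*

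Let $b$ attain $C(0,2L)$ on the actual channel. For each $i$, its packets sent before $im+L$ form a schedule that is tight up to $im+L$. By step 1,
$$\sum_iw_i\big(\mu_i(b)-\mu_i(a)\big)\le1 .$$
Lemma 3.1(ii) at $z_{i+5}$ gives a node of $b$ in $[im+\Delta,t_*]$ with switching cost
$$c_i\le(1+1/N)\sigma_{i+5}+2+\mu_i(b)-\mu_i(a).$$
By (8) and (4),
$$\sum_iw_i(c_i+2\rho_i+2)\le\Big(1+\frac1N\Big)\sum_iw_i(\sigma_{i+5}+2\rho_i)+5\le\epsilon F(t_*)+11\le\Theta .$$
The weights sum to one, so $c_i+2\rho_i+2\le\Theta$ for some $i$. This proves the claim.

*Total loss.* Let $d$ be the number of words delivered in the epoch. It equals $C(0,s')$ minus the cost of the switch, if there is one. Let $T=s'$ or $T\ge s'+2m$. In the second case $T\ge z_j+m$, so Lemma 3.1(i) applies at $z_j$. In both cases,
$$C(0,T)-d-C(s',T)\le\begin{cases}2&\text{in a short epoch,}\\ \Theta&\text{in a long epoch.}\end{cases}$$
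Every epoch has $2m\le s'\le2L$, and a long epoch has $s'\ge t_*\ge9m$. The right-hand side is therefore at most $\epsilon C(0,s')+2s'/m$. Sum over the first $r$ epochs with $T=s_r$, and use (2). This gives (7) with $\gamma=2n/m$. ∎

We make no claim that this scheduler is computationally efficient.

### 4.4 Lower bounds

**Theorem 4.4** *(Unavoidable loss).* Let $L>0$. If a scheduler with preview $L$ has loss $(\epsilon,\gamma)$, then
$$\text{(i)}\quad\epsilon\ge\frac{\Delta^2}{(2L+5\Delta)^2},\qquad\qquad\text{(ii)}\quad\gamma\ge n\,\frac{1-\epsilon(2L/\Delta+4)}{L+3\Delta}.$$

*Proof.* Let $h=\Delta/2$ and $M=2\lceil L/\Delta\rceil$. The channel consists of rounds of length $(M+4)h\le L+3\Delta$. Measured from its start, each round is a blackout except in short windows $[\tau_i,\tau_i+\eta)$, for $0\le i\le M+1$. In a *full* round all windows are present. In a *cut* round the last one is absent. We arrange that $\tau_0=0$ and $\tau_{M+1}>L+\eta$. The action in window $0$ is then taken before the type of the round is visible.

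For (i), fix an integer $g\ge1$ and let $\tau_i=ih$. In window $i$, set $R=r_i/h$ and $\bar p=2r_i$, where
$$r_0=(2M+3)g,\qquad r_i=2(M+2-i)g\quad(1\le i\le M+1).$$
Put $r_i=0$ for absent windows, including $i=M+2$, and take $\eta<h/r_0$.

Each window admits at most one packet. Let $p_i\le2r_i$ be its size, with $p_i=0$ if none is sent. A packet with $p_i>r_i$ covers all of window $i+1$, so
$$p_i>r_i\ \Longrightarrow\ p_{i+1}=0. \tag{9}$$
Conversely, any sizes satisfying (9) are feasible, by sending at the times $\tau_i$. The set $U=\{i:p_i>r_i\}$ contains no two consecutive integers. For a given such set, the largest total is
$$\sum_ir_i+\sum_{i\in U}(r_i-r_{i+1}).$$
Here $\sum_{i\le M}r_i=(M^2+5M+3)g$. In a full round, the differences for $i=0,\dots,M+1$ are $g,2g,\dots,2g$. In a cut round, the differences for $i=0,\dots,M$ are $g,2g,\dots,2g,4g$. Since $M$ is even, choosing alternate indices gives the following largest totals, where $Q=M^2+6M+6$.

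| Action in window 0 | Full round | Cut round |
|---|---|---|
| blocks window 1 ($p_0>r_0$) | $Qg$ | $Qg$ |
| otherwise | $(Q+1)g$ | $(Q-1)g$ |

Build the channel round by round. Make the round full if the scheduler takes the first action, and cut otherwise. In each round the scheduler then loses at least $g$ words, out of a capacity of at most $(Q+1)g$. On this channel, $\mathcal D(0,t)-\mathcal D(0,t-2L)$ is bounded. Letting $t\to\infty$ in (3) gives
$$ng\le\epsilon\,n(Q+1)g+\gamma(L+3\Delta). \tag{10}$$
Now let $g\to\infty$. Since $Q+1\le(M+3)^2\le(2L/\Delta+5)^2$, we obtain (i).

For (ii), choose strictly increasing gaps $\ell_i=\tau_{i+1}-\tau_i<h$, for $0\le i\le M+2$, so close to $h$ that $\tau_{M+1}>L$. Set $\bar p=1$ in window $0$ and $\bar p=2$ in the other windows. In window $i$, set $R=\bar p/(\ell_i+\ell_{i+1})$.

A single word takes at least $(\ell_i+\ell_{i+1})/2>\ell_i$. For small $\eta$, every packet therefore blocks the next window. A maximal packet sent at $\tau_i$ ends at $\tau_{i+2}$. If window $0$ is used, the largest total is $M+1$ in either type of round. If it is not used, the largest total is $M+2$ in a full round and $M$ in a cut round. This is the same table with $g=1$ and $Q=M+1$, so (10) gives (ii). ∎

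Taking $N=\lfloor(L/\Delta)^{2/3}\rfloor$ in Theorem 4.3, which is admissible for large $L/\Delta$, answers our first question.

**Corollary 4.5** *(Inverse-square law).* As $L/\Delta\to\infty$,
$$\epsilon^*=\frac{\Delta^2}{4L^2}\Big(1+O\big((\Delta/L)^{2/3}\big)\Big).$$

**Remark 4.6** *(The rounding term).* If $\epsilon=O(\Delta^2/L^2)$, then Theorem 4.4(ii) forces $\gamma\ge(1-o(1))n/L$. Theorem 4.1 attains this order, and so does Theorem 4.3 for each fixed $N$. If one insists on $\gamma=0$, then $\epsilon\ge\Delta/(2L+4\Delta)$. Thus a first-order loss does exist, but it is a bounded number of words per window, however large the packets are. •

## 5 Stabilization under finite preview

An event-triggered encoder can convey information through timing [7] and packet size. It can also take different scheduling decisions for different states. We show that the lower bound survives all of these.

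**Theorem 5.1** *(Capacity margin for stabilization).* Consider the channels that satisfy (1) and sustain the rate $\bar R$.

(i) Let $(\epsilon,\gamma)$ be as in Theorem 4.1 or Theorem 4.3, under the corresponding assumption on $L$. If $H<(1-\epsilon)\bar R-\gamma$, then one encoder–decoder pair with preview $L$ stabilizes the plant over all these channels. Its decoder needs no channel information.

(ii) If $H>\big(1-\Delta^2/(2L+5\Delta)^2\big)\bar R$, then every pair with preview $L$ fails on one of these channels.

*Proof.* For (i), use real Jordan coordinates, rescaled and translated so that those of $x(0)$ lie in $[0,1)$. Let
$$h_i=\frac{[\operatorname{Re}\lambda_i+\beta/2]_+}{\ln2}+\delta,$$
with $\delta>0$ so small that $\sum_ih_i<(1-\epsilon)\bar R-\gamma$. List the binary digits of $x(0)$, placing the $k$th digit of coordinate $i$ in increasing order of $k/h_i$. Send this list using the scheduler.

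By (3), at time $t$ the decoder has at least $h_it-O(1)$ digits of coordinate $i$. Let $\hat x_0(t)$ be the resulting estimate of $x(0)$. The decoder applies $u=K\hat x$, where
$$\hat x(t)=e^{At}\hat x_0(t)+\int_0^te^{A(t-\tau)}Bu(\tau)\,d\tau .$$
The error $x_e=x-\hat x=e^{At}(x(0)-\hat x_0(t))$ is $O(e^{-\beta t/2})$, because $\delta$ absorbs the polynomial factors of the Jordan blocks. Since $\dot x=(A+BK)x-BKx_e$ and $A+BK+\frac\beta2I$ is Hurwitz, $x(t)=O(e^{-\beta t/2})$. The constants are independent of the initial state and the delays.

For (ii), use the rounds from the proof of Theorem 4.4(i), with $g$ large. A round has capacity $P\in\{Qg,(Q+1)g\}$ words. Extend its final blackout so that it lasts $nP/\bar R$. Every sequence of such rounds sustains $\bar R$.

Deliver a packet of size $p$ sent in window $i$ at time $\tau_i+ph/r_i$ of the round. This delay is admissible. Each window still admits at most one packet, and (9) still holds. The decoder's record of a round is now determined by the sizes and contents of the packets in its windows.

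Let $E$ be the real invariant subspace of $A$ for the eigenvalues with real part greater than $-\beta/2$. Volume will mean outer Lebesgue measure on $E$. Starting from $X_0=E\cap[-1,1]^n$, we choose the round types and nested sets $X_k$. All initial states in $X_k$ will produce the same record up to the end $T_k$ of the $k$th round.

Given $X_k$, split it into two parts according to whether $p_0>r_0$ in the next round. This split does not depend on the type of that round. Keep a part with at least half the volume, and choose the type for which its action is suboptimal. By the table, each remaining state sends at most $P-g$ words in the round. There are therefore at most
$$(2r_0+1)^{M+2}\,2^{n(P-g)}$$
possible records. Let $X_{k+1}$ be a class of largest volume among those sharing a record.

In this round, the base-two logarithm of the volume falls by at most
$$n(P-g)+O(\log g)\le\big(1-(M+3)^{-2}\big)nP+O(\log g).$$
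By hypothesis, we can choose $H'$ with $(1-(M+3)^{-2})\bar R<H'<H$. For large $g$, the fall is at most $H'$ times the length of the round. Hence
$$\operatorname{vol}X_k\ge2^{-H'T_k}\operatorname{vol}X_0 .$$

All states in $X_k$ receive the same input up to $T_k$. If the pair stabilized the plant over this channel, the sets $e^{(A+\beta I/2)T_k}X_k$ would have bounded diameter. The determinant of this map on $E$ is $2^{HT_k}$, so we would have $\operatorname{vol}X_k=O(2^{-HT_k})$. This contradicts $H'<H$. ∎

**Remark 5.2** *(Preview needed for a given margin).* Let $H=(1-\delta)\bar R$ with $0<\delta<1$. By (ii), it is necessary that
$$L\ge\frac{\Delta}{2\sqrt\delta}-\frac{5\Delta}2 .$$
Suppose now that $\delta\to0$ and that the rate is high, in the sense that $\bar R\Delta\sqrt\delta/n\to\infty$. Applying (i) with $N$ growing slowly shows that $L=(1+o(1))\Delta/(2\sqrt\delta)$ suffices. The transmission times in (i) do not depend on the state. In this regime, state-dependent triggering therefore cannot shorten the required preview to leading order. •

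## 6 Numerical examples

Take $L=\Delta=2$ and $g=1$ in the proof of Theorem 4.4(i). Windows open at times $0,1,2$, and possibly $3$, with rates $7,6,4,2$. Each permits a packet of duration at most $2$. Sending $14$ words at time $0$ yields at best $14+8=22$ words in either case. Sending $7$ words yields $7+12+4=23$ if the last window opens, and $7+6+8=21$ if it does not. Either choice can lose one word, and scaling the rates by $g$ scales this loss by $g$.

For $L=100\Delta$, wasting one packet per window would suggest a fractional loss near $10^{-2}$. Apart from the rounding terms, Theorem 4.1 gives $\epsilon<2.5\times10^{-4}$, and Theorem 4.3 with $N=13$ gives $\epsilon<9.3\times10^{-5}$. By Theorem 4.4, no scheduler achieves $\epsilon<2.3\times10^{-5}$.

## 7 Conclusions

We have determined the asymptotic worst-case cost of finite preview for deterministic scheduling over the channels of [1] with bounded packet duration. Up to rounding, the fraction of the data capacity lost is asymptotic to $\Delta^2/(4L^2)$. At high rates, this is also the capacity margin required to stabilize a disturbance-free linear plant at a given exponential rate. The second-order behavior arises because a packet can be shortened while keeping a proportional share of its data. Open questions include the best constant for randomized schedulers, an efficient implementation of the constant $1/4$, and the effects of inexact preview and plant disturbances.

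## References

[1] P. Tallapragada, M. Franceschetti and J. Cortés. Event-triggered control under time-varying rates and channel blackouts. arXiv:1503.07911, 2015.

[2] P. Tallapragada and J. Cortés. Event-triggered stabilization of linear systems under bounded bit rates. *IEEE Trans. Automatic Control* 61, 2016.

[3] S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Trans. Automatic Control* 49, 2004.

[4] G. N. Nair and R. J. Evans. Exponential stabilisability of finite-dimensional linear systems with limited data rates. *Automatica* 39, 2003.

[5] P. Minero, M. Franceschetti, S. Dey and G. N. Nair. Data rate theorem for stabilization over time-varying feedback channels. *IEEE Trans. Automatic Control* 54, 2009.

[6] S. Feng, A. Cetinkaya, H. Ishii, P. Tesi and C. De Persis. Data rates for stabilizing control under denial-of-service attacks. arXiv:1809.04892, 2018.

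[7] M. J. Khojasteh, P. Tallapragada, J. Cortés and M. Franceschetti. The value of timing information in event-triggered control. arXiv:1609.09594, 2016.

[8] F. Zheng, Y. Cheng, M. Liu and Y. Xu. Online interval scheduling on a single machine with finite lookahead. *Computers & Operations Research* 40, 2013.

[9] F. Zheng, Y. Xu and E. Zhang. How much can lookahead help in online single machine scheduling. *Information Processing Letters* 106, 2008.

[10] A. Borodin, C. He and N. Mottu. Revisiting real-time interval and throughput maximization. arXiv:2607.16163, 2026.

[11] M. Lin, Z. Liu, A. Wierman and L. L. H. Andrew. Online algorithms for geographical load balancing. *International Green Computing Conference*, 2012.

[12] Y. Lin, G. Goel and A. Wierman. Online optimization with predictions and non-convex losses. arXiv:1911.03827, 2019.

[13] Y. Li, G. Qu and N. Li. Online optimization with predictions and switching costs: fast algorithms and the fundamental limit. arXiv:1801.07780, 2018.

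[14] N. Chen, J. Comden, Z. Liu, A. Gandhi and A. Wierman. Using predictions in online optimization: looking forward with an eye on the past. *ACM SIGMETRICS*, 2016.

[15] A. Borodin, N. Linial and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM* 39, 1992.

[16] L. A. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. American Mathematical Society, 1995.
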